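# Blind Regression: Sharp Error Exponents for Latent Variable Models under Sparse Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In blind regression, an $m\times n$ matrix ($m\le n$) has entries $f(x_u,y_i)$. The function $f$ is unknown, the features are latent, and a noisy version of each entry is revealed with probability $p$. For $p\ge\max(m^{-1+\delta},n^{-1/2+\delta})$, Song bounded the probability that a prediction errs by more than a fixed $\epsilon$ by about $\gamma^2/\epsilon^2$, where $\gamma^2$ is the noise variance.

We find the exponential rate of this probability when $p\to0$, $mp\to\infty$ and $n/m$ has a limit. Suppose the feature spaces are compact and the law of a rating is weakly continuous in the features, with bounded second moment. A polynomial-time algorithm with slowly growing resolution then errs with probability at most $\exp(-(J-o(1))mp)$, for an explicit $J>0$. If the law is continuous in total variation, then for all but countably many $\epsilon$ no estimator has a better exponent, even if it is told the model and the features of all other rows and columns.

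For bounded $L$-Lipschitz $f$ and i.i.d. noise of finite variance, we obtain the bound $e^{-cmp}$ for every $p$, once $mp$ exceeds a constant. With no noise, uniform features on $[0,1]$ and small fixed $\epsilon$, the minimax error probability in the sparse regime is $\exp(-(1+o(1))\epsilon mp/L)$.

## 1 Introduction

### 1.1 Background

A recommender system must predict ratings without seeing the attributes of users and items that produce them. Song [1] modeled this as regression on unobserved inputs. Predictions are judged by their $\epsilon$-risk, the fraction that miss by more than $\epsilon$.

The main theorem of [1] concerns a nearest-neighbor rule and a Lipschitz latent function. If $p\ge\max(m^{-1+\delta},n^{-1/2+\delta})$, then for any fixed $\rho>0$ the expected $\epsilon$-risk is at most $(3\rho+\gamma^2)/\epsilon^2+o(1)$. This bound does not vanish under noise, and it needs pairs of rows to share many observed columns. We ask how small the $\epsilon$-risk can be, and how much is lost by not knowing the model.

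### 1.2 Related Work

**Neighborhood methods:** Li, Shah, Song and Yu [2] remove the noise term by averaging several neighbors, under the same sampling condition. Sadhukhan, Paul and Dwivedi [3] prove mean squared and pointwise bounds for two-sided neighbors, again using shared observations. Borgs, Chayes, Shah and Yu [4] obtain entrywise bounds at lower densities under spectral assumptions on $f$.

**Spectral and least squares methods:** For square matrices and Lipschitz $f$ in dimension $d$, singular value thresholding [5] has mean squared error $O((np)^{-2/(2+d)})$ when $np\gtrsim\log n$, as shown by Xu [6]. Minimax mean squared rates appear in [7, 8]. These rates are polynomial, so Markov's inequality turns them only into polynomial bounds on the $\epsilon$-risk.

**Block models:** The closest sharp results concern finitely many separated latent classes. Abbe and Sandon [9] introduced the Chernoff–Hellinger divergence for exact recovery. Optimal misclassification exponents are known in the minimax sense [10, 11], for labeled models [12, 13], for bipartite models [14] and for weighted models [15]. We borrow leave-one-out likelihood refinement from [11] and discretization of weights from [15]. These analyses rely on recovering the classes, which has no counterpart for a continuum of features.

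**Large deviations in regression:** Korostelev [16] found exact minimax exponents for Lipschitz regression with an observed design and Gaussian noise. Puhalskii and Spokoiny [17] give a general theory of such exponents. The reduction to pairs of hypotheses and the tent-shaped hard instance come from this tradition.

### 1.3 Our Contribution

Theorem 1 identifies the exponent of the $\epsilon$-risk for fixed $\epsilon$, when $p\to0$ and $mp\to\infty$. Its upper bound needs only weak continuity and a second moment. Its matching lower bound needs continuity in total variation, and holds for all but countably many $\epsilon$. Under these conditions, ignorance of the function, the noise law and the other features costs nothing at the exponential scale. We know of no earlier sharp exponent for this problem with a continuum of latent features.

Theorem 2 treats bounded Lipschitz functions with i.i.d. noise, the setting of [1]. It replaces the bound $\gamma^2/\epsilon^2$ by $e^{-cmp}$ and weakens the sampling condition to $mp\ge N_0$ for a constant $N_0$. It also gives the minimax exponent in closed form in several cases.

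The main difficulty is to learn the model with failure probability far below $e^{-mp}$, without creating spurious row or column types. We do this with the weak regularity method of Frieze and Kannan [18] and the algorithm of Alon and Naor [19]. Cut-norm concentration was used for sparse networks in [20], and the link between weak regularity and distances between rows goes back to [21].

### 1.4 Organization

Section 2 gives the model and the algorithm. Section 3 states the theorems and derives them from lemmas, which are proved in Section 4. Section 5 lists what remains open. The Appendix states the two external results we use beyond textbook facts.

## 2 Application to Matrix Completion

### 2.1 Model and Notation

**Model.** Let $(\mathcal X_1,d_1)$ and $(\mathcal X_2,d_2)$ be compact metric spaces with Borel probability measures $P_1,P_2$. We replace each space by the support of its measure. The features $x_u\sim P_1$, $u\in[m]$, and $y_i\sim P_2$, $i\in[n]$, are independent.

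A *kernel* $Q$ assigns a law $Q(\theta)$ on $\mathbb R$, with mean $f(\theta)$, to each $\theta=(x,y)$. Given the features, the ratings $A(u,i)\sim Q(x_u,y_i)$ are independent. Each is revealed independently with known probability $p$. The target is $R(u,i)=f(x_u,y_i)$.

**Assumptions.**

1. The map $\theta\mapsto Q(\theta)$ is weakly continuous, and $\int z^2\,Q(\theta)(dz)\le V$ for all $\theta$. In particular, $f$ is continuous.
2. We have $m\le n$, which can be arranged by transposing. Except in Theorem 2(c), limits are taken along a sequence with
$$N:=mp\to\infty,\qquad p\to0,\qquad n/m\to\kappa\in[1,\infty].$$

A family $\mathcal F$ of kernels satisfying Assumption 1 with a common $V$ is *compact* if every sequence in it has a subsequence $Q_l$ and a limit $Q\in\mathcal F$ such that $Q_l(\theta_l)\to Q(\theta)$ weakly whenever $\theta_l\to\theta$. A single kernel is a compact family.

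**Performance metric.** For fixed $\epsilon>0$, put
$$\mathrm{Risk}_\epsilon(\hat R;Q)=\mathbb P\big(|\hat R(u,i)-R(u,i)|>\epsilon\ \big|\ (u,i)\text{ is unobserved}\big).$$
The proof in [1] also works with this error probability for a single entry. None of our bounds depends on $(u,i)$.

**The exponent.** For probability measures $\mu,\nu$ and $0<s<1$, let $D_s(\mu,\nu)=1-\int(d\mu)^s(d\nu)^{1-s}$. Define
$$\Delta^s_{\rm row}(x,x')=\int D_s\big(Q(x,w),Q(x',w)\big)P_2(dw),$$
$$\Delta^s_{\rm col}(y,y')=\int D_s\big(Q(w,y),Q(w,y')\big)P_1(dw).$$
For $\theta=(x,y)$ and $\theta'=(x',y')$, set
$$C(\theta,\theta')=\sup_{0<s<1}\big\{\kappa\,\Delta^s_{\rm row}(x,x')+\Delta^s_{\rm col}(y,y')\big\},\tag{1}$$
$$J_Q(\epsilon)=\inf\big\{C(\theta,\theta'):|f(\theta)-f(\theta')|\ge2\epsilon\big\},\qquad J_{\mathcal F}=\inf_{Q\in\mathcal F}J_Q .\tag{2}$$
Here $\infty\cdot0=0$ and $\inf\emptyset=\infty$. The functions in (2) are nondecreasing, and $J(\epsilon+)$ denotes a right limit.

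### 2.2 Description of the Algorithm

The inputs are the data, $p$, $\epsilon$ and an integer resolution $k>\epsilon^{-2}$. Put
$$\delta=1/\lceil(\log N)^{1/10}\rceil,\qquad \tau=N^{-1/10},\qquad \epsilon_k=\epsilon-k^{-1/2}.$$
The prediction $\hat R_k(u,i)$ is computed as follows.

**Step 1: Rounding.** Let $\mathcal Z$ consist of the $K=2k^2+1$ multiples of $1/k$ in $[-k,k]$. Independently replace each observed rating by a letter $Z\in\mathcal Z$. With probability $1/k$, the letter is uniform on $\mathcal Z$. Otherwise, clip the rating to $[-k,k]$ and round it at random to an adjacent grid point, preserving its mean.

**Step 2: Training block.** Delete row $u$ and column $i$. Keep the other $m_0=m-1$ rows and the first $n_0=\min(n-1,km)$ other columns. On this block define
$$W_z(v,j)=p^{-1}\,\mathbb I\{(v,j)\text{ is observed and }Z(v,j)=z\},\qquad z\in\mathcal Z.$$
Write $\langle U,U'\rangle=(m_0n_0)^{-1}\sum U(v,j)U'(v,j)$ and $\|U\|_\square=\max_{S,T}|\langle U,1_{S\times T}\rangle|$.

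**Step 3: Rectangles.** For each $z$, start from $H_z=0$ and repeat the following at most $3\delta^{-2}$ times.

- Apply Theorem A (Appendix) to $W_z-H_z$ to obtain a rectangle $S\times T$.
- If $|\langle W_z-H_z,1_{S\times T}\rangle|<\delta$, stop.
- Otherwise add $\pm\delta1_{S\times T}$ to $H_z$, with the sign of this inner product, and record $(z,S,T)$.

List all records as $(z_l,S_l,T_l)$, $l=1,\dots,r$. Thus $r\le3K\delta^{-2}$.

**Step 4: Table.** The signature of a training row $v$ is
$$\hat\sigma_l(v)=n_0^{-1}\sum_{j\in T_l}W_{z_l}(v,j),\qquad l\le r.$$
Rows with the same vector $(\lfloor\hat\sigma_l(v)/\delta^2\rfloor)_{l\le r}$ form a class. Keep the classes with at least $\tau m_0$ rows. Treat columns symmetrically, using the sets $S_l$. Write $a(v)$ and $b(j)$ for the classes of $v$ and $j$.

A *cell* is a pair $(a,b)$ of a kept row class and a kept column class. Let $\hat q_z(a,b)$ be the average of $W_z$ over $a\times b$, and let $\hat f(a,b)=\sum_z z\,\hat q_z(a,b)$.

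**Step 5: Prediction.** Give each cell the likelihood
$$\Lambda(a,b)=\prod_j\hat q_{Z(u,j)}\big(a,b(j)\big)\ \prod_v\hat q_{Z(v,i)}\big(a(v),b\big).$$
The products run over training columns $j$ and rows $v$ in kept classes for which $(u,j)$, respectively $(v,i)$, is observed.

Sort the cells by decreasing $\Lambda$. Take the longest initial segment on which the range of $\hat f$ has length at most $2\epsilon_k$, and output the midpoint of that range. If there are no cells, output $0$.

The running time is polynomial in $m,n,k$. The entry $(u,i)$ is never used.

### 2.3 Some Intuition

The training block has about $m_0n_0p$ observations, so it fails only with negligible probability. The remaining uncertainty concerns $x_u$ and $y_i$, which are seen through about $np$ and $mp$ ratings.

Two candidates for $(x_u,y_i)$ force an error only if their values are more than $2\epsilon$ apart, since otherwise the midpoint serves both. This explains both (2) and Step 5.

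Both terms of (1) matter. Take features in $\{0,1\}$, $f(x,y)=x+y$, and Gaussian noise of variance $\gamma^2$. Put $D=1-e^{-1/(8\gamma^2)}$. For $\epsilon<1/2$ the exponent is $D$, the cost of confusing the column. For $1/2<\epsilon<1$ it is $(\kappa+1)D$, because the row and the column must be confused together.

## 3 Main Theorems

### 3.1 The Exponent of the $\epsilon$-Risk

**Theorem 1.** *Fix $\epsilon>0$, and let Assumptions 1 and 2 hold.*

*(a) For every compact family $\mathcal F$,*
$$\liminf_{k\to\infty}\ \liminf_{N\to\infty}\ -\frac1N\log\sup_{Q\in\mathcal F}\mathrm{Risk}_\epsilon(\hat R_k;Q)\ \ge\ J_{\mathcal F}(\epsilon)>0 .$$

*(b) Suppose $Q$ is continuous in total variation. Then every sequence of estimators satisfies*
$$\limsup_{N\to\infty}-\frac1N\log\mathrm{Risk}_\epsilon(\hat R;Q)\ \le\ J_Q(\epsilon+),$$
*even if it is given $Q,P_1,P_2$ and all features except $x_u$ and $y_i$.*

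By a diagonal argument, (a) holds with $k\to\infty$ slowly enough, and the running time stays polynomial. The permitted growth of $k$ depends on the model class and on the sequence $(m,n,p)$. For fixed $k$, the algorithm uses no knowledge of the model.

A monotone function has at most countably many discontinuities. So if all kernels in $\mathcal F$ are continuous in total variation, then for all but countably many $\epsilon$,
$$-\frac1N\log\ \inf_{\hat R}\sup_{Q\in\mathcal F}\mathrm{Risk}_\epsilon(\hat R;Q)\ \longrightarrow\ J_{\mathcal F}(\epsilon).$$
Taking $\mathcal F=\{Q\}$ shows that the algorithm attains the Bayes exponent of each such model. This covers continuous $f$ with any additive noise that has a density, mean zero and finite variance. It also covers ratings on a finite scale whose probabilities are continuous in the features.

#### 3.1.1 Proof of Theorem 1

**Part (a).** Let $q(\theta)=(q_z(\theta))_{z\in\mathcal Z}$ be the law of a rounded rating. The grid is symmetric and $(|z|-k)_+\le z^2/k$, so
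$$q_z(\theta)\ge\frac1{kK},\qquad\Big|\sum_z z\,q_z(\theta)-f(\theta)\Big|\le\frac{\sqrt V+V}{k}.\tag{3}$$
Fix $k$ so large that the last bound is at most $k^{-1/2}/2$.

Let $C^{(k)}$ be (1) with $Q$ replaced by $q$ and $\kappa$ by $\kappa_k=\min(\kappa,k)$. Put
$$J^{(k)}=\inf\big\{C^{(k)}(\theta,\theta'):Q\in\mathcal F,\ |f(\theta)-f(\theta')|\ge2\epsilon-4k^{-1/2}\big\}.$$

Lemma 1 gives an event $\mathcal G$, determined by the training block and its features, with $\mathbb P(\mathcal G^c)=e^{-\omega(N)}$. Condition on an outcome in $\mathcal G$ and on $\theta=(x_u,y_i)$. Lemma 3 assigns a representative $\theta_c\in\mathcal X_1\times\mathcal X_2$ to each cell $c$, and provides a cell $c^*$ that approximates $\theta$. By that lemma and (3), for large $N$,
$$|\hat f(c)-f(\theta_c)|\le k^{-1/2}\ \text{ for all }c,\qquad|\hat f(c^*)-f(\theta)|\le k^{-1/2}.$$

If $c^*$ lies in the segment chosen in Step 5, the error is at most $\epsilon_k+k^{-1/2}=\epsilon$.

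Otherwise, extend the segment by the next cell. Every cell in the extended segment has likelihood at least $\Lambda(c^*)$. Two of them, $c_1$ and $c_2$, satisfy $|\hat f(c_1)-\hat f(c_2)|>2\epsilon_k$. Hence
$$|f(\theta_{c_1})-f(\theta_{c_2})|\ge2\epsilon-4k^{-1/2}.$$
By Lemma 4, a given pair with this separation has both likelihoods at least $\Lambda(c^*)$ with probability at most $e^{-NJ^{(k)}+o(N)}$. There are at most $\tau^{-4}=N^{2/5}$ pairs of cells. Therefore
$$\sup_{Q\in\mathcal F}\mathrm{Risk}_\epsilon(\hat R_k;Q)\le N^{2/5}e^{-NJ^{(k)}+o(N)}+e^{-\omega(N)}.\tag{4}$$
Lemma 5 gives $\liminf_kJ^{(k)}\ge J_{\mathcal F}(\epsilon)>0$, which proves (a).

**Part (b).** Assume $J_Q(\epsilon+)<c<\infty$. Choose $\theta=(x,y)$ and $\theta'=(x',y')$ with $|f(\theta)-f(\theta')|>2\epsilon$ and $C(\theta,\theta')<c$.

First let $\kappa<\infty$. We show that $C$ is upper semicontinuous. Write $\Phi(s)$ for the expression maximized in (1). It is concave and nonnegative on $(0,1)$, so for $0<s_0<1/2$,
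$$\sup_{0<s<1}\Phi(s)\le(1-s_0)^{-1}\sup_{s_0\le s\le1-s_0}\Phi(s).$$
Hölder's inequality gives
$$|D_s(\mu,\nu)-D_s(\tilde\mu,\tilde\nu)|\le\|\mu-\tilde\mu\|_1^s+\|\nu-\tilde\nu\|_1^{1-s}.$$
Since $Q$ is uniformly continuous in total variation, the supremum over $[s_0,1-s_0]$ is continuous in $(\theta,\theta')$. Letting $s_0\downarrow0$ proves upper semicontinuity.

The two strict inequalities therefore persist on small neighborhoods of $\theta$ and $\theta'$. Draw $\tilde\theta$ and $\tilde\theta'$ from $P_1\otimes P_2$ conditioned on these neighborhoods, and apply Lemma 6.

Now let $\kappa=\infty$. Finiteness of $C$ forces $Q(x,w)=Q(x',w)$ for almost every $w$, hence for every $w$ by continuity. We may thus take $x'=x$. Draw one point $\tilde x$ near $x$, and use the pair $(\tilde x,\tilde y)$, $(\tilde x,\tilde y')$ with $\tilde y$ near $y$ and $\tilde y'$ near $y'$. The row term vanishes, and the column term is upper semicontinuous as above. Lemma 6 applies again.

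In both cases, let $c\downarrow J_Q(\epsilon+)$. ∎

### 3.2 Lipschitz Functions

Let $\mathcal L$ be the family in which $Q(\theta)$ is the law of $f(\theta)+\eta$, where $|f|\le B$ and $f$ is $L$-Lipschitz for the metric $\max(d_1,d_2)$. The noise $\eta$ ranges over one of three classes, each with an associated function $\psi$.

| Noise class | $\psi(t)$ |
|---|---|
| $\eta=0$ | $\mathbb I\{t>0\}$ |
| $\eta\sim\mathcal N(0,\gamma^2)$ | $1-e^{-t^2/(2\gamma^2)}$ |
| all laws with mean $0$ and variance at most $\gamma^2$ | $1-\gamma/\sqrt{\gamma^2+t^2}$ |

Here $\gamma>0$. Each family is compact by the theorems of Arzelà–Ascoli and Prokhorov. The third class contains the bounded i.i.d. noise of [1]. Define
$$I_1(t)=\inf_{x\in\mathcal X_1}\int\psi\big((t-Ld_1(x,w))_+\big)P_1(dw),$$
define $I_2$ in the same way on $\mathcal X_2$, and put
$$G(\epsilon)=\inf_{0\le t\le\epsilon}\big\{I_1(t)+\kappa I_2(\epsilon-t)\big\}.$$

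**Theorem 2.** *Fix $\epsilon>0$.*

*(a) For each noise class, $J_{\mathcal L}(\epsilon)\ge G(\epsilon)\ge\min\{I_1(\epsilon/2),I_2(\epsilon/2)\}>0$.*

*(b) Suppose the noise is zero or Gaussian, $\epsilon<B$, and $2\epsilon<L\,\mathrm{diam}(\mathcal X_2)$. Under Assumption 2, every sequence of estimators satisfies*
$$\limsup_{N\to\infty}-\frac1N\log\sup_{Q\in\mathcal L}\mathrm{Risk}_\epsilon(\hat R;Q)\le I_1(\epsilon+).$$

*(c) For each noise class there are constants $c,N_0>0$ and a polynomial-time estimator, depending on $\epsilon,L,B,\gamma$ and the feature spaces and measures, such that*
$$\sup_{Q\in\mathcal L}\mathrm{Risk}_\epsilon(\hat R;Q)\le e^{-cmp}$$
*for all $m\le n$ and $p\in(0,1]$ with $mp\ge N_0$.*

Part (c) covers the whole sampling range of [1]. Under the hypotheses of (b), the first two parts give two closed forms.

- If $n/m\to\infty$, then $G=I_1$. The minimax risk is $\exp(-(I_1(\epsilon)+o(1))mp)$ wherever $I_1$ is continuous. Without noise, $I_1(\epsilon)=\inf_xP_1\{w:d_1(x,w)<\epsilon/L\}$. Thus the small-ball function $h$ of [1], taken at radius $\epsilon/L$, is the exact exponent at its continuity points.
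- If both features are uniform on $[0,1]$ and there is no noise, then $G(\epsilon)=I_1(\epsilon)=\epsilon/L$ for every $\kappa$. The minimax risk is $\exp(-(1+o(1))\epsilon mp/L)$.

#### 3.2.1 Proof of Theorem 2

**Part (a).** In each class,
$$D_{1/2}\big(Q(\theta),Q(\theta')\big)\ge\psi\big(|f(\theta)-f(\theta')|/2\big).$$
This is an identity in the first two classes, and follows from Lemma 7 in the third.

Suppose $|f(x,y)-f(x',y')|\ge2\epsilon$. Put $2t_1=|f(x,y)-f(x,y')|$ and $2t_2=|f(x,y')-f(x',y')|$, so that $t_1+t_2\ge\epsilon$. The Lipschitz condition gives
$$\tfrac12|f(w,y)-f(w,y')|\ge t_1-Ld_1(x,w),\qquad\tfrac12|f(x,w)-f(x',w)|\ge t_2-Ld_2(y',w).$$
Taking $s=1/2$ in (1), we get $C\ge I_1(t_1)+\kappa I_2(t_2)\ge G(\epsilon)$.

The second inequality of (a) holds because $t\ge\epsilon/2$ or $\epsilon-t\ge\epsilon/2$. By compactness and full support, balls of a fixed radius have mass bounded away from zero. Hence $I_1$ and $I_2$ are positive at positive arguments.

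**Part (b).** Choose $\epsilon'\in(\epsilon,B]$ with $2\epsilon'<L\,\mathrm{diam}(\mathcal X_2)$. Choose nonempty open sets $U_+,U_-\subset\mathcal X_2$ at distance at least $2\epsilon'/L$. For $x_0\in\mathcal X_1$, let $\phi(x)=(\epsilon'-Ld_1(x,x_0))_+$ and
$$f(x,y)=\max\Big\{-\phi(x),\ \min\{\phi(x),\ \epsilon'-L\,\mathrm{dist}(y,U_+)\}\Big\}.$$
This function is $L$-Lipschitz and bounded by $B$. It satisfies $f(\cdot,y)=\pm\phi$ for $y\in U_\pm$.

Draw $\tilde x$ from $P_1$ conditioned on $\{\phi>\epsilon\}$, and $\tilde y_\pm$ from $P_2$ conditioned on $U_\pm$. The values of $f$ at $(\tilde x,\tilde y_+)$ and $(\tilde x,\tilde y_-)$ differ by more than $2\epsilon$. For both noise classes $s=1/2$ maximizes $D_s$, so this pair has $C=\int\psi(\phi)\,dP_1$. Apply Lemma 6, take the infimum over $x_0$, and let $\epsilon'\downarrow\epsilon$.

**Part (c).** Let $g=\min\{I_1(\epsilon/2),I_2(\epsilon/2)\}$. By (a) and Lemma 5, we can fix a large $k$ with $J^{(k)}>g/2$ at $\kappa=1$. The same then holds for every $\kappa$, since $J^{(k)}$ is nondecreasing in $\kappa$.

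There are $p_0\in(0,1)$ and $N_1$ such that $\hat R_k$ has risk at most $e^{-gN/2}$ on $\mathcal L$ whenever $p\le p_0$ and $N\ge N_1$. Otherwise a sequence of counterexamples would have a subsequence satisfying Assumption 2, contradicting (4).

If $p>p_0$, keep each observation independently with probability $p_0/p$ before running the algorithm. The claim follows with $c=p_0g/2$ and $N_0=N_1/p_0$. ∎

## 4 Useful Lemmas and their Proofs

In Sections 4.1–4.3, $k$ is fixed and $N$ is large. Every $o(\cdot)$ is uniform over $Q\in\mathcal F$, over outcomes in $\mathcal G$, and over the points and classes involved. We write $Pg=\int g\,dP$.

Each $q_z(\theta)$ is the integral of a fixed bounded continuous function against $Q(\theta)$. Compactness of $\mathcal F$ therefore makes these functions equicontinuous. Indeed, if $\theta_l,\theta_l'\to\theta$ and $Q_l\to Q$, the corresponding integrals have the same limit. Let $\beta(\rho)$ be a common modulus of continuity for the metric $\max(d_1,d_2)$, with $\beta(\rho)\to0$ as $\rho\to0$. Define
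$$d_{\rm row}(x,x')=\max_z\sup_y|q_z(x,y)-q_z(x',y)|,$$
and define $d_{\rm col}$ symmetrically.

### 4.1 Concentration of the Training Block

Let $M_z(v,j)=q_z(x_v,y_j)$ and $\alpha=N^{-1/4}$. Let $\hat P_1,\hat P_2$ be the empirical measures of the training features. For each feature space, fix a sequence that is dense in the unit ball of its continuous functions. Let $\mathcal G$ be the event that both of the following hold:

- $\|W_z-M_z\|_\square\le\alpha$ for all $z$;
- on each space, the empirical and true means of the first $\lfloor N\rfloor$ functions differ by at most $p^{1/4}$.

**Lemma 1** (Good event). *We have $\mathbb P(\mathcal G^c)=e^{-\omega(N)}$. On $\mathcal G$:*

*(i) For each fixed $\rho>0$ there is $\pi(\rho)>0$ such that, for large $N$, every ball of radius $\rho$ has empirical mass at least $\pi(\rho)$.*

*(ii) Empirical means differ from true means by $o(1)$, uniformly over any bounded equicontinuous family.*

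*(iii) Each $H_z$ receives at most $2\delta^{-2}$ updates, and $\|M_z-H_z\|_\square=o(1)$.*

*Proof.* Given the features, the entries of $W_z-M_z$ are independent and centered. Their absolute values and their variances are at most $1/p$. For a fixed rectangle, Bernstein's inequality gives
$$\mathbb P\big(|\langle W_z-M_z,1_{S\times T}\rangle|>\alpha\big)\le2e^{-\alpha^2m_0n_0p/3}\le2e^{-n_0\sqrt N/6}.$$
There are $K$ letters and at most $4^{n_0}$ rectangles, and $n_0\ge N-1$. So the first condition fails with probability $e^{-\omega(N)}$. By Hoeffding's inequality, the second fails with probability at most $4Ne^{-N/(4\sqrt p)}$. This is $e^{-\omega(N)}$ because $p\to0$.

Along any sequence of outcomes in $\mathcal G$, the empirical measures converge weakly to $P_1$ and $P_2$. Arzelà–Ascoli then gives (ii). For (i), cover each space by finitely many open balls of radius $\rho/2$. Each has positive true mass, so its empirical mass is eventually bounded below. Every ball of radius $\rho$ contains one of them.

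For (iii), an update lowers $\langle M_z-H_z,M_z-H_z\rangle$ by at least
$$2\delta(\delta-\alpha)-\delta^2\ge\delta^2/2.$$
The initial value is at most $1$, so there are at most $2\delta^{-2}$ updates and the loop ends by its stopping rule. Theorem A then gives $\|W_z-H_z\|_\square\le\delta/c_0$. Hence $\|M_z-H_z\|_\square\le\delta/c_0+\alpha$. ∎

### 4.2 Accuracy of the Table

For any $x\in\mathcal X_1$, define the exact signature $\sigma_l(x)=n_0^{-1}\sum_{j\in T_l}q_{z_l}(x,y_j)$. The next lemma holds for every pair of points, not just for most pairs. This is what rules out spurious types.

**Lemma 2** (Signatures determine rows). *On $\mathcal G$, if $|\sigma_l(x)-\sigma_l(x')|\le3\delta^2$ for all $l$, then $d_{\rm row}(x,x')=o(1)$. The same holds for columns.*

*Proof.* Fix $z$ and $\rho>0$, and put $g(y)=q_z(x,y)-q_z(x',y)\in[-1,1]$. Let $S$ be the set of training rows with features within $\rho$ of $x$. Then $|S|\ge\pi(\rho)m_0$. For a matrix $U$, write
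$$U[S]=\frac1{|S|n_0}\sum_{v\in S}\sum_jU(v,j)g(y_j).$$
We have three estimates:
$$\big|M_z[S]-\hat P_2\big(q_z(x,\cdot)g\big)\big|\le\beta(\rho),$$
$$|M_z[S]-H_z[S]|\le2\|M_z-H_z\|_\square/\pi(\rho),$$
$$|H_z[S]|\le\delta\sum_{l:z_l=z}|\sigma_l(x)-\sigma_l(x')|\le6\delta.$$
The first is continuity. The second holds because the positive and negative parts of $g$, as vectors indexed by $j$, are convex combinations of indicators. The third follows by expanding $H_z$ into its at most $2\delta^{-2}$ rectangles.

Together they give $|\hat P_2(q_z(x,\cdot)g)|\le\beta(\rho)+o(1)$. The same argument applies with the ball around $x'$. Subtracting, we get $\hat P_2g^2\le2\beta(\rho)+o(1)$. Since $\rho$ is arbitrary, $\hat P_2g^2=o(1)$.

On a ball of radius $\rho$, the function $g$ stays within $2\beta(\rho)$ of its value at the center. So Lemma 1(i) gives
$$\sup_y|g(y)|\le2\beta(\rho)+\big(\hat P_2g^2/\pi(\rho)\big)^{1/2}.$$
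Let $N\to\infty$ and then $\rho\to0$. ∎

**Lemma 3** (Representatives). *On $\mathcal G$, the kept row and column classes have representatives $\xi_a\in\mathcal X_1$ and $\zeta_b\in\mathcal X_2$ with the following properties.*

*(i) All but $o(m_0)$ training rows $v$ lie in a kept class and satisfy $d_{\rm row}(x_v,\xi_{a(v)})=o(1)$.*

*(ii) Every $x\in\mathcal X_1$ satisfies $d_{\rm row}(x,\xi_a)=o(1)$ for some kept class $a$.*

*(iii) For all cells and letters, $\hat q_z(a,b)=q_z(\xi_a,\zeta_b)+o(1)$.*

*Statements (i) and (ii) also hold for columns.*

For a cell $c=(a,b)$ we write $\theta_c=(\xi_a,\zeta_b)$. Given $\theta=(x,y)$, we let $c^*=(a^*,b^*)$ be a cell supplied by (ii) for $x$ and $y$.

*Proof.* Call a row $v$ *accurate* if $|\hat\sigma_l(v)-\sigma_l(x_v)|\le\delta^2$ for all $l$. Let $S$ be the set of rows with $\hat\sigma_l(v)-\sigma_l(x_v)>\delta^2$ for a given $l$. Then
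$$\delta^2|S|/m_0\le\langle W_{z_l}-M_{z_l},1_{S\times T_l}\rangle\le\alpha.$$
Negative deviations are bounded in the same way. So the fraction of inaccurate rows is at most $2r\alpha/\delta^2\le N^{-1/5}$.

Accurate signatures lie in $[-\delta^2,1+\delta^2]^r$. They occupy at most $(\delta^{-2}+3)^r=N^{o(1)}$ classes, since $r=O((\log N)^{1/5})$. The accurate rows in discarded classes therefore make up a fraction at most $\tau N^{o(1)}=o(1)$.

Within each kept class, the fraction of inaccurate rows is at most $N^{-1/5}/\tau=N^{-1/10}$. Let $\xi_a$ be the feature of an accurate row in class $a$. Two accurate rows in one class have exact signatures within $3\delta^2$ of each other, so Lemma 2 gives (i).

For (ii), fix $\rho$. The ball of radius $\rho$ around $x$ contains at least $\pi(\rho)m_0$ training rows, hence a row $v$ covered by (i). Then $d_{\rm row}(x,\xi_{a(v)})\le\beta(\rho)+o(1)$, and $\rho$ is arbitrary.

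For (iii), the averages of $W_z$ and $M_z$ over $a\times b$ differ by at most $\alpha/\tau^2=N^{-1/20}$. The entries of $M_z$ lie in $[0,1]$. All but a fraction $2N^{-1/10}$ of those in $a\times b$ have an accurate row and an accurate column, and these equal $q_z(\xi_a,\zeta_b)+o(1)$. ∎

### 4.3 Comparison of Likelihoods

**Lemma 4** (Two cells against the truth). *Condition on an outcome in $\mathcal G$ and on $(x_u,y_i)=(x,y)$. For any cells $c_1=(a_1,b_1)$ and $c_2=(a_2,b_2)$,*
$$\mathbb P\big(\min\{\Lambda(c_1),\Lambda(c_2)\}\ge\Lambda(c^*)\big)\le\exp\big(-NC^{(k)}(\theta_{c_1},\theta_{c_2})+o(N)\big).$$

*Proof.* By (3) and Lemma 3(iii), every $\hat q_z(a,b)$ lies in $[1/(2kK),2]$. For $0<s<1$, Markov's inequality bounds the probability by
$$\mathbb E\,\frac{\Lambda(c_1)^s\Lambda(c_2)^{1-s}}{\Lambda(c^*)}.$$
The entries of row $u$ and column $i$ were not used in training. They are conditionally independent, so the expectation is a product over these entries.

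A training column $j$ contributes the factor $1-p+pF_j$. Here $F_j=1$ if its class was discarded, and otherwise
$$F_j=\sum_zq_z(x,y_j)\,\frac{\hat q_z(a_1,b(j))^s\,\hat q_z(a_2,b(j))^{1-s}}{\hat q_z(a^*,b(j))}.$$
In all cases $F_j=O(1)$.

For the columns covered by Lemma 3(i), we have $\hat q_z(a,b(j))=q_z(\xi_a,y_j)+o(1)$ for every kept $a$. We also have $q_z(\xi_{a^*},y_j)=q_z(x,y_j)+o(1)$. These quantities are bounded away from zero, so uniformly in $s$,
$$F_j=1-D_s\big(q(\xi_{a_1},y_j),q(\xi_{a_2},y_j)\big)+o(1).$$
The functions $w\mapsto D_s(q(\xi,w),q(\xi',w))$ are equicontinuous over $s,\xi,\xi'$ and $Q$. Using $1+t\le e^t$, Lemma 1(ii) and $n_0p=(\kappa_k+o(1))N$, we obtain
$$\prod_j(1-p+pF_j)\le\exp\big(-N\kappa_k\Delta^s_{\rm row}(\xi_{a_1},\xi_{a_2})+o(N)\big),$$
where $\Delta^s_{\rm row}$ is computed for the kernel $q$.

In the same way, the entries of column $i$ contribute at most $\exp(-N\Delta^s_{\rm col}(\zeta_{b_1},\zeta_{b_2})+o(N))$. Multiply the two bounds and optimize over $s$. ∎

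### 4.4 Removing the Rounding

**Lemma 5.** *For a compact family $\mathcal F$, we have $\liminf_{k\to\infty}J^{(k)}\ge J_{\mathcal F}(\epsilon)>0$.*

*Proof.* The divergence $D_s$ is jointly weakly lower semicontinuous (see also [23]). Indeed,
$$1-D_s(\mu,\nu)=\inf_g\Big\{s\int e^{-(1-s)g}d\mu+(1-s)\int e^{sg}d\nu\Big\}$$
over bounded continuous $g$. One inequality is weighted AM–GM. For the other, truncate $\log(d\mu/d\nu)$ and approximate it by bounded continuous functions.

Suppose the lower limit of $J^{(k)}$ is finite, and pass to a subsequence attaining it. Choose $Q_k,\theta_k,\theta_k'$ within $1/k$ of the infimum defining $J^{(k)}$. Along a further subsequence they converge to some $Q,\theta,\theta'$. The second moment bound makes the means converge, so $|f(\theta)-f(\theta')|\ge2\epsilon$.

Rounding moves a rating by at most $1/k$, except with probability at most $1/k+V/k^2$. Write $\theta_k=(x_k,y_k)$ and $\theta=(x,y)$. For every $w$, the rounded version of $Q_k(x_k,w)$ converges weakly to $Q(x,w)$, and likewise for the other three sections of the kernel. Lower semicontinuity, Fatou's lemma and $\kappa_k\to\kappa$ give, for every $s$,
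$$\liminf_kC^{(k)}(\theta_k,\theta_k')\ge\kappa\Delta^s_{\rm row}(x,x')+\Delta^s_{\rm col}(y,y').$$
Taking the supremum over $s$ proves the first inequality.

The same argument without rounding shows that a finite infimum $J_{\mathcal F}(\epsilon)$ is attained. If $C(\theta,\theta')=0$, continuity and full support give $Q(x,\cdot)=Q(x',\cdot)$ and $Q(\cdot,y)=Q(\cdot,y')$. Then $f(\theta)=f(\theta')$, which is excluded. ∎

### 4.5 A Two-Point Lower Bound

**Lemma 6.** *Let $(\tilde\theta,\tilde\theta')$ be a random pair whose two marginals have bounded densities with respect to $P_1\otimes P_2$. Suppose that almost surely*
$$|f(\tilde\theta)-f(\tilde\theta')|>2\epsilon\quad\text{and}\quad C(\tilde\theta,\tilde\theta')\le c<\infty.$$
*Then every sequence of estimators, even with the side information of Theorem 1(b), satisfies $\limsup-N^{-1}\log\mathrm{Risk}_\epsilon\le c$.*

*Proof.* Given $(x_u,y_i)=\theta=(x,y)$, the observations in row $u$, paired with their column features, are a $\mathrm{Bin}(n-1,p)$ number of independent draws from
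$$\mu_x=P_2(dw)\,Q(x,w)(dz).$$
Those in column $i$ are an independent $\mathrm{Bin}(m-1,p)$ number of draws from
$$\nu_y=P_1(dw)\,Q(w,y)(dz).$$
All other available information can be simulated from these draws without knowing $\theta$. Note that $D_s(\mu_x,\mu_{x'})=\Delta^s_{\rm row}(x,x')$ and $D_s(\nu_y,\nu_{y'})=\Delta^s_{\rm col}(y,y')$.

Let $e_N(\theta)$ be the conditional error probability. Fix a pair $\theta,\theta'$ satisfying the two inequalities of the lemma. No prediction is within $\epsilon$ of both values. So $e_N(\theta)+e_N(\theta')$ is at least the overlap $\int\min(d\mathbb P_\theta,d\mathbb P_{\theta'})$ of the two data laws. Supplying more draws can only decrease this overlap.

A Bernoulli($p$) variable is stochastically dominated by a Poisson variable of mean $-\log(1-p)=(1+o(1))p$. Fix $\lambda>1$, and suppose first that $\kappa<\infty$. For large $N$, the overlap is at least that of $\lceil N\rceil$ independent copies of the following experiment: observe $\mathrm{Poisson}(\lambda\kappa)$ draws from $\mu_x$ and $\mathrm{Poisson}(\lambda)$ draws from $\nu_y$.

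Summing over the Poisson counts shows that, for one copy,
$$\int(d\mathbb P_\theta)^s(d\mathbb P_{\theta'})^{1-s}=\exp\big(-\lambda\kappa\Delta^s_{\rm row}-\lambda\Delta^s_{\rm col}\big).$$
Theorem B now gives $e_N(\theta)+e_N(\theta')\ge e^{-(\lambda c+o(1))N}$. If $\kappa=\infty$, finiteness of $C$ forces $\mu_x=\mu_{x'}$. The row draws can then be omitted, and the same bound follows.

Thus for each $c'>c$,
$$e^{c'N}\big(e_N(\tilde\theta)+e_N(\tilde\theta')\big)\to\infty\quad\text{almost surely}.$$
If $\Gamma$ bounds the two densities, then $2\Gamma\,\mathrm{Risk}_\epsilon\ge\mathbb E[e_N(\tilde\theta)+e_N(\tilde\theta')]$. Fatou's lemma gives $e^{c'N}\mathrm{Risk}_\epsilon\to\infty$. ∎

### 4.6 Separation from Two Moments

The following inequality is a case of a bound of Nishiyama [24]. We include a short proof.

**Lemma 7.** *If $\mu,\nu$ have variances at most $\gamma^2$ and their means differ by $2t$, then $D_{1/2}(\mu,\nu)\ge1-\gamma/\sqrt{\gamma^2+t^2}$.*

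*Proof.* Translate so that the means of $\mu$ and $\nu$ are $-t$ and $t$. Put $\varsigma=\sqrt{\gamma^2+t^2}$, $b=t/(\gamma\varsigma)$ and $\chi(z)=bz+\sqrt{1+b^2z^2}$. Then $1/\chi(z)=\chi(-z)$. By Jensen's inequality, both $\int\chi\,d\mu$ and $\int\chi^{-1}d\nu$ are at most
$$-bt+\sqrt{1+b^2\varsigma^2}=\gamma/\varsigma.$$
Cauchy–Schwarz gives $\int\sqrt{d\mu\,d\nu}\le\gamma/\varsigma$. ∎

## 5 Conclusion and Future Work

Under sparse sampling and continuity in total variation, the exponent of the $\epsilon$-risk is that of a test between two pairs of latent features, for all but countably many $\epsilon$. A polynomial-time algorithm attains it without knowing the model. Three questions remain.

**Dense sampling:** When $p$ stays bounded away from zero, Theorem 2(c) gives exponential decay but no sharp constant. Unusual samples of features then have probabilities on the same scale as the risk.

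**Noiseless data:** Theorem 1(b) does not cover general noiseless models. For these, Theorem 2 places the minimax exponent between $G(\epsilon)$ and $I_1(\epsilon+)$. The two can differ when $\kappa$ is finite.

**Finite samples:** Our results fix $\epsilon$, and our error terms decay slowly. We make no claim about practical sample sizes, or about whether the nearest-neighbor rule of [1] attains the exponent.

## Appendix: Cited Results

**Theorem A** (Alon and Naor [19]). *There are an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm that, given a matrix $U$, finds sets $S,T$ with $|\langle U,1_{S\times T}\rangle|\ge c_0\|U\|_\square$.*

**Theorem B** (Chernoff [22]). *For probability measures $\mu,\nu$ on a common space,*
$$\lim_{l\to\infty}\frac1l\log\int\min\big(d\mu^{\otimes l},d\nu^{\otimes l}\big)=\inf_{0<s<1}\log\int(d\mu)^s(d\nu)^{1-s}.$$
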